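\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{Joint Matrix Triangularization at Constant Noise:\\ Three Matrices Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a joint triangularizer of $N$ jointly diagonalizable real $d\times d$ matrices observed in Gaussian noise, with $N$ fixed and $d$ large. The gaps between bounded joint eigenvalues vanish as $d$ grows, and perturbation bounds require the noise to vanish with them. We show that this requirement can be dropped exactly when $N\ge3$. For three or more matrices with well-spread joint eigenvalues and a well-conditioned eigenbasis, a polynomial-time algorithm tolerates noise of small constant spectral norm $\nu$. It estimates every common eigenvector, and the average column of a joint triangularizer, with error $O(\nu)$. For two matrices the critical noise level is of order $(\log d)^{-1/2}$, and for a single matrix pencil it is at most of order $d^{-1/2}$. Lower bounds valid for all estimators show that the rates for $N\ge2$ are optimal. The algorithm adds imaginary noise to the data and then runs a matrix version of the Yang--Mills heat flow. As an application, four slices are necessary and sufficient to decompose well-conditioned tensors of rank $d$, with $d\times d$ slices, at constant noise.
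\end{abstract}

\section{Introduction}
Many estimators in signal processing, latent variable modelling and tensor decomposition end by extracting the common eigenstructure of a few noisy matrices
\begin{equation}\label{model}
\hat M_n=M_n+\sigma W_n,\qquad M_n=V\Lambda_nV^{-1},\qquad \Lambda_n={\rm diag}(\Lambda_{n1},\dots,\Lambda_{nd}),\qquad n=1,\dots,N.
\end{equation}
The columns $v_i$ of the real matrix $V$ and the joint eigenvalues $\lambda_i=(\Lambda_{1i},\dots,\Lambda_{Ni})$ are unknown. After a shift and a common rescaling we have $\lambda_i\in[0,1]^N$. We take $W=(W_1,\dots,W_N)$ to be a centred Gaussian vector whose covariance is known and bounded by the identity. The noise is \emph{white} if the covariance equals the identity. The spectral norm of $\sigma W_n$ is then about $2\nu$, where
\[
\nu=\sigma\sqrt d .
\]

An \emph{exact joint triangularizer} is an orthogonal matrix $U_\circ$ such that all $U_\circ^TM_nU_\circ$ are upper triangular. \citet{CV} analysed the estimation of $U_\circ$ by minimization of $\sum_n\|\low(U^T\hat M_nU)\|^2$, and computed the error to first order in $\sigma$. For orthogonal $V$ and white noise, their Theorem~2 gives the column associated with $\lambda_i$ the mean squared error
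\begin{equation}\label{first}
\sigma^2\sum_{j\ne i}\|\lambda_i-\lambda_j\|^{-2}=\nu^2\cdot\frac1d\sum_{j\ne i}\|\lambda_i-\lambda_j\|^{-2}.
\end{equation}
The function $\|x\|^{-2}$ is locally integrable on $\mathbb R^N$ exactly when $N\ge3$. For three matrices with evenly spread joint eigenvalues, \eqref{first} is therefore $O(\nu^2)$ uniformly in $d$, although neighbouring eigenvalues are only $d^{-1/3}$ apart.

No worst-case perturbation bound can justify \eqref{first} in this regime. Put the $\lambda_i$ on a regular grid, pair up neighbours, and rotate the eigenvectors of each pair by $45$ degrees. Every eigenvector moves by a constant, while each $M_n$ moves by $O(d^{-1/N})$ in spectral norm. We ask whether, for random noise, the accuracy \eqref{first} can still be attained when $\nu$ is a constant.

\subsection{Contributions}
\paragraph{Error bounds.}
Theorem~\ref{upper} gives an estimator that needs no initial guess, with error bounds that have no remainder terms. Suppose that $V$ has bounded condition number. For every spectrum, the squared error of each eigenvector is at most $O(\log d)$ times the largest of the values \eqref{first}, as long as this product is small. For well-spread spectra and $N\ge2$ no logarithm is lost.

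\paragraph{The number of matrices.}
Theorem~\ref{lower} is a lower bound for all estimators. Together the two results give the following orders of magnitude for well-spread spectra (Theorem~\ref{threshold}).
\begin{center}
\begin{tabular}{lccc}
 & $N=1$ & $N=2$ & $N\ge3$\\ \hline
critical noise level $\nu$ & at most $d^{-1/2}$ & $(\log d)^{-1/2}$ & $1$\\
optimal error per column & & $\nu\sqrt{\log d}$ & $\nu$
\end{tabular}
\end{center}
Theorem~\ref{random} treats random joint eigenvalues, some of which nearly coincide. Theorem~\ref{tensor} treats tensors.

Our estimator is not defined as a minimizer of the least-squares objective above, and we make no claim about those minimizers at constant noise. Optimality refers to the dependence on $d$ and $\sigma$, not on $N$ or the condition number.

\subsection{Related work}
Formula \eqref{first} goes back to \citet{Cardoso} for symmetric matrices. Perturbation analyses of nonorthogonal and nonsymmetric problems were given by \citet{Afsari}, \citet{CV} and \citet{HKP}. The convergence theorem of \citet{CV} starts from a pencil, that is, from one linear combination of the data, and requires $\nu$ to decay polynomially in $d$. \citet{HK} prove a gap-free bound on the residual of a random symmetric pencil, but a residual larger than the gaps does not identify eigenvectors. \citet{BBV} show that pencil-based tensor decomposition is unstable. \citet{EVD} improve on it by using many pencils, and give a deterministic perturbation bound. We know of no earlier recovery guarantee for \eqref{model} with $N$ and $\nu$ fixed and $d\to\infty$, even for an inefficient estimator.

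The closest phenomenon occurs in a different model. \citet{Abbe} show that group synchronization on the grid $\mathbb Z^N$ is possible at constant noise for $N\ge3$, and impossible for $N=2$ and the group $SO(2)$. Like theirs, our lower bound is an analogue of the theorem of \citet{MW}. Its proof uses the integration by parts behind the van Trees inequality \citep{GL}.

Viewing $N$ large matrices as a gauge field in dimension $N$ is an idea of \citet{EK}. We fix the gauge as in \citet{DeTurck} and \citet{Donaldson}. \citet{CC} studied the Yang--Mills heat flow with random initial data on the three-dimensional torus. Making matrices commute before decomposing them was proposed by \citet{BGL}, and removing bias with imaginary noise is due to \citet{Stefanski}. The main new step is Lemma~\ref{scales}. Its proof shows that the noise stays centred and concentrated along the nonlinear flow, so that the same sample can be used again at every scale.

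\subsection{Conventions}
Throughout, $d\ge2$, and $c,C>0$ are constants that depend only on $N$ and may change from line to line. Hypotheses containing $c$ ask for a sufficiently small such constant. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\low(A)$, $\off(A)$ for the strictly lower and the off-diagonal part of $A$. The Frobenius distance from $U$ to the set of exact joint triangularizers is $\dist(U)$. Put
\[
\kappa=\|V\|_2\|V^{-1}\|_2,\qquad \gamma=\min_{i\ne j}\|\lambda_i-\lambda_j\|^2,\qquad H(t)=\max_i\sum_{j\ne i}e^{-t\|\lambda_i-\lambda_j\|^2},
\]
and assume $\gamma>0$. The spectrum is \emph{$\delta$-spread} if $\gamma\ge\delta d^{-2/N}$. Constants $c_\delta,C_\delta$ may also depend on $\delta$.

On complex matrices define
\[
\nabla_nY=[\Lambda_n,Y],\qquad \Delta=\sum_n\nabla_n^2,\qquad P_t=e^{-t\Delta},\quad\text{so that}\quad [P_tY]_{ij}=e^{-t\|\lambda_i-\lambda_j\|^2}Y_{ij}.
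\]
The $\nabla_n$ commute, obey the Leibniz rule, and are self-adjoint for the Frobenius inner product. These operators act on tuples $E=(E_n)$ componentwise, and $\nabla E$, $\nabla^2E$ are the tuples of all $\nabla_mE_n$ and all $\nabla_l\nabla_mE_n$. Finally,
\[
\|E\|^2=\sum_n\|E_n\|^2,\qquad |E|=\max_n\|E_n\|_2,\qquad |E|_t=|E|+t^{1/2}|\nabla E|+t|\nabla^2E| .
\]
Note that $|\off E|_t\le2|E|_t$ and $|\nabla E|\le|E|$.

\section{The commutator flow}
The estimator has three steps.
\begin{enumerate}
\item Draw an independent copy $W'$ of $W$ and set $A_n(0)=\hat M_n+\ii\sigma W_n'$.
\item Compute the limit $A(\infty)$ of the flow
\begin{equation}\label{flow}
\dot A_n=-\sum_{m=1}^N[A_m,[A_m,A_n]] .
\end{equation}
Return its joint eigenvalues $\hat\lambda_i$ and common eigenvectors $\hat v_i$.
\item Take any unitary joint triangularizer $\tilde U$ of $A(\infty)$. Replace each column $\tilde u$ by a leading real unit eigenvector of $\re(\tilde u\tilde u^*)$. Return an orthogonal matrix $U$ nearest to the result.
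\end{enumerate}
Equation \eqref{flow} contains no adjoints. It is therefore holomorphic and invariant under all similarities. The first lemma uses the invariance to turn it into a heat equation.

\begin{lemma}\label{gauge}
Let $E_n(0)=V^{-1}A_n(0)V-\Lambda_n$ and $S(0)=I$, and let $E,S$ solve
\begin{equation}\label{heat}
\dot E=-\Delta E-{\cal N}(E),\qquad \dot S=-SX,
\end{equation}
where
\[
{\cal N}_n(E)=\sum_m\big[E_m,\ 2\nabla_mE_n-\nabla_nE_m+[E_m,E_n]\big],\qquad X=\sum_m\nabla_mE_m .
\]
As long as $E$ exists, $A_n=VS(\Lambda_n+E_n)S^{-1}V^{-1}$ is the solution of \eqref{flow}.
\end{lemma}

Let $G\in\mathbb C^p$, $p\le(N+1)d^2$, have independent standard normal real and imaginary parts. A set $\Omega\subset\mathbb C^p$ is \emph{balanced} if $z\Omega\subset\Omega$ for all complex $|z|\le1$. Call $E(0)$ \emph{$\tau$-admissible} if there is a closed balanced set $\Omega$, of probability at least $1-d^{-11}$, on which $E(0)=\Psi(G)$. Here $\Psi$ must be holomorphic near $\Omega$, vanish at $0$, and be $\tau$-Lipschitz on $\Omega$ for the norms $\|\cdot\|$. The initial value given by step~1 is $\kappa\sigma$-admissible, with $\Omega=\mathbb C^p$ and $\Psi$ complex linear.

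\begin{lemma}\label{scales}
Let $E(0)$ be $\tau$-admissible and fix an integer $K\ge0$. Put $t_k=2^k$, $s_k=2^k-1$, and
\[
h_k=H(t_k)+\log d+K-k,\qquad \beta_k=\tau\sqrt{t_kh_k},\qquad \varepsilon^2=\sum_{k=0}^K\beta_k^2 .
\]
If $\varepsilon\le c$, then with probability at least $1-d^{-10}$ the solution of \eqref{heat} exists on $[0,s_{K+1}]$ and
\[
|E(s)|_{t_k}\le C\tau\sqrt{h_k}=C\beta_kt_k^{-1/2}\qquad\text{for } s\in[s_k,s_{k+1}],\quad 0\le k\le K .
\]
\end{lemma}

\paragraph{Remarks on the lemmas:}
The linear flow $P_t$ damps all entries except those with $\|\lambda_i-\lambda_j\|\lesssim t^{-1/2}$. It turns white noise into a random band matrix of norm about $\sigma\sqrt{H(t)}\approx\nu t^{-N/4}$. Relative to the current resolution $t^{-1/2}$, the noise is $\nu t^{1/2-N/4}$, which decreases exactly when $N\ge3$. Lemma~\ref{scales} says that the nonlinear flow does as well as the linear one.

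The noise law is used only in step~1. Given two independent observations $\hat M^{(1)},\hat M^{(2)}$, neither $\sigma$ nor the covariance is needed: the tuple $\frac{1+\ii}2\hat M^{(1)}+\frac{1-\ii}2\hat M^{(2)}$ has the law of $A(0)$ with $\sigma/\sqrt2$ in place of $\sigma$.

\section{\emph{A priori} error analysis}
The spectrum enters the bounds through the single quantity
\[
{\cal J}=\int_0^\infty H(t)\,dt+\frac{\log d}{\gamma}.
\]

\begin{theorem}\label{upper}
Let $\tau=\kappa\sigma$ and assume $\tau^2{\cal J}\le c$. With probability at least $1-d^{-10}$, the flow \eqref{flow} converges to a commuting tuple with $d$ distinct joint eigenvalues and, after relabelling,
\[
\max_i\|\hat\lambda_i-\lambda_i\|\le C\tau\sqrt{\log d},\qquad \max_i\sin\angle(\hat v_i,v_i)\le C\kappa\tau\sqrt{\cal J},\qquad \frac{\dist(U)}{\sqrt d}\le C\kappa\tau\sqrt{\cal J}.
\]
On this event, $b$ digits of $A(\infty)$ can be computed in time polynomial in $d$, $\kappa$, $1/\gamma$ and $b$.
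\end{theorem}

The next lemma compares ${\cal J}$ with the first-order formula \eqref{first}.

\begin{lemma}\label{energy}
Let ${\cal I}=\max_i\sum_{j\ne i}\|\lambda_i-\lambda_j\|^{-2}$. Then ${\cal I}\le{\cal J}\le C{\cal I}\log d$. For a $\delta$-spread spectrum, ${\cal J}\le C_\delta d\log d$ if $N=2$, and ${\cal J}\le C_\delta d$ if $N\ge3$.
\end{lemma}

\paragraph{Remarks on the theorem:}
The smallest gap $\sqrt\gamma$ is compared with the noise in one entry, $\tau\sqrt{\log d}$, and not with the norm of the noise. For orthogonal $V$ and white noise, the eigenvalue error has the order $\sigma\sqrt{\log d}$ obtained by an observer who knows $V$ and reads the diagonals of $V^T\hat M_nV$. Since $A(\infty)$ commutes exactly, it can be decomposed by a Schur decomposition of a random linear combination of its members.

\section{Lower bounds for arbitrary estimators}
\begin{theorem}\label{lower}
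Let $V$ be uniformly distributed on the orthogonal group and let the noise be white. Let $U=[u_1,\dots,u_d]$ be any orthogonal-valued estimator, which may know $\sigma$ and the $\lambda_i$. Put
\[
{\cal E}_i=\sum_{j\ne i}w_{ij},\qquad w_{ij}=\frac{\sigma^2}{\sigma^2+2\|\lambda_i-\lambda_j\|^2}.
\]
Then
\[
\E\sum_k\langle u_k,v_i\rangle^4\le\frac7{7+{\cal E}_i}\quad\text{for every }i,\qquad\qquad \E\dist(U)^2\ge\frac12\sum_i\frac{{\cal E}_i}{7+{\cal E}_i}.
\]
\end{theorem}

\paragraph{Remarks on the theorem:}
The quantity ${\cal E}_i$ is a truncated form of \eqref{first}. When it is large, $v_i$ is typically almost orthogonal to every column of $U$. The failure is thus not a matter of labelling the columns.

\section{Three matrices are necessary and sufficient}
Define the effective noise level
\[
\rho=\nu\sqrt d\quad(N=1),\qquad \rho=\nu\sqrt{\log d}\quad(N=2),\qquad \rho=\nu\quad(N\ge3).
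\]

\begin{theorem}\label{threshold}
Let $d\ge16$.
\begin{enumerate}
\item[(a)] Let $N\ge2$, let the spectrum be $\delta$-spread, and let $\kappa\rho\le c_\delta$. With probability at least $1-d^{-10}$, both $\dist(U)/\sqrt d$ and $\max_i\sin\angle(\hat v_i,v_i)$ are at most $C_\delta\kappa^2\rho$.
\item[(b)] Let $N\ge2$. In the setting of Theorem~\ref{lower}, for every spectrum in $[0,1]^N$, every estimator has $\E\dist(U)^2\ge c\,d\min(1,\rho^2)$.
\item[(c)] Let $N\ge1$. In the same setting, if $d\to\infty$ and $\rho\to\infty$, then every estimator has
\[
\frac1d\sum_i\E\max_k\langle u_k,v_i\rangle^2\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

Independent random joint eigenvalues are not $\delta$-spread for a fixed $\delta$, because a few pairs are unusually close. These pairs do not prevent the recovery of the other eigenvectors.

\begin{theorem}\label{random}
Let $N\ge3$, and let the $\lambda_i$ be uniform on $[0,1]^N$, independent of each other and of the noise. Assume $\kappa\nu\le c$. In time polynomial in $d$ and $\kappa$ one can compute a list of at most $d$ vectors such that, with probability $1-o(1)$ as $d\to\infty$, all but $o(d)$ of the $v_i$ satisfy $\sin\angle(\hat v,v_i)\le C\kappa^2\nu$ for some $\hat v$ in the list.
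\end{theorem}

\paragraph{Remarks on the theorems:}
At any fixed $\nu>0$, part (c) rules out recovery from two matrices, however their eigenvalues are placed in the unit square. It also covers a method that sees only one pencil, with coefficients independent of the data, since that is the case $N=1$. Such a method fails for $\nu\gg d^{-1/2}$. Using three matrices jointly therefore raises the tolerable noise by a factor of order at least $\sqrt d$.

\section{Applications to tensor decomposition}
\subsection{Observable matrices}
Consider the $d\times d\times(N+1)$ tensor $\sum_{i=1}^dv_i\otimes y_i\otimes(1,\lambda_i)$, with $V$ and $Y=[y_1,\dots,y_d]$ invertible. Its noisy slices are
\[
\hat m_n=V\Lambda_nY^T+\sigma W_n,\qquad n=0,\dots,N,\qquad \Lambda_0=I,
\]
with $(W_0,\dots,W_N)$ Gaussian as before. We replace step~1 of the estimator by
\begin{equation}\label{observable}
A_n(0)=(\hat m_n+\ii\sigma W'_n)(\hat m_0+\ii\sigma W_0')^{-1},\qquad n=1,\dots,N.
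\end{equation}

\subsection{Estimation of the tensor components}
\begin{theorem}\label{tensor}
Theorem~\ref{upper} holds for the initial value \eqref{observable}, with $\tau=\sigma\|V^{-1}\|_2\|Y^{-1}\|_2$.
\end{theorem}

\paragraph{Remark on the theorem:}
The transposed slices give the $y_i$, which are paired with the $v_i$ through the $\hat\lambda_i$. Suppose that the spectrum is $\delta$-spread and that the singular values of $V$ and $Y$ lie between two positive constants. With four or more slices, the directions of all factors are then found with error $O(\nu)$ for all $\nu$ below a constant. With three slices this is impossible: if $V=Y$ is a uniform orthogonal matrix, then $\hat m_0=I+\sigma W_0$ carries no information under white noise, and Theorem~\ref{threshold}(c) applies with $N=2$.

\section{Other lemmas and proofs}

\subsection{Proof of Lemma \ref{gauge}}
Put $B_n=\Lambda_n+E_n$, so that $[B_m,B_n]=\nabla_mE_n-\nabla_nE_m+[E_m,E_n]$. We have $-\nabla_nX=[X,\Lambda_n]$ and $\sum_m\nabla_m[E_m,E_n]=[X,E_n]+\sum_m[E_m,\nabla_mE_n]$. Hence
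\[
\sum_m[B_m,[B_m,B_n]]=\Delta E_n+{\cal N}_n(E)+[X,B_n].
\]
On the other hand $\frac d{dt}(SB_nS^{-1})=S(\dot E_n-[X,B_n])S^{-1}$. So $SBS^{-1}$ solves \eqref{flow}. Its conjugate by $V$ also does, and has the required initial value. $\square$

\subsection{Proof of Lemma \ref{scales}}
Put $a_k=C_1\tau\sqrt{h_k}$. We first choose $C_1$ large and then the bound on $\varepsilon$ small. In this proof the constants $C$ do not depend on $C_1$. Write $F_k(G)$ for the value at time $s_k$ of the solution started at $\Psi(G)$. We construct closed balanced sets $\Omega\supset\Omega_0\supset\dots\supset\Omega_K$ such that
\begin{equation}\label{induction}
F_k(G)\text{ exists and }|F_k(G)|_{t_k}\le a_k\qquad\text{for all }G\in\Omega_k .
\end{equation}
Since $\sqrt{t_k}\,a_k\le C_1\varepsilon$, Lemma~\ref{local} then continues the solution to $[s_k,s_{k+1}]$ with $|E(s)|_{t_k}\le2a_k$, as claimed.

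Let $\Omega_0$ consist of the $G\in\Omega$ with $\max_{|z|\le1}|\Psi(zG)|\le C\tau\sqrt d$. By Lemma~\ref{concentration} with $t=0$, this removes probability at most $d^{-12}$. Since $|E|_1\le3|E|$ and $H(1)\ge e^{-N}(d-1)$, \eqref{induction} holds for $k=0$.

Suppose that $\Omega_k$ has been constructed, with $k<K$ and probability at least $1/2$. Every solution started from $\Omega_k$ satisfies
\[
\int_0^{s_k}|E|^2\,ds\le4\sum_{j<k}t_ja_j^2\le4C_1^2\varepsilon^2 .
\]
By Lemma~\ref{stability} and Gronwall's inequality, $F_k$ is $2\tau$-Lipschitz on $\Omega_k$. This compares two solutions directly and does not need $\Omega_k$ to be convex. Since \eqref{heat} is a complex polynomial equation, $F_k$ is holomorphic near $\Omega_k$, and $F_k(0)=0$. Define the closed balanced set
\[
\Omega_{k+1}=\Big\{G\in\Omega_k:\ \max_{|z|\le1}|P_{t_k/2}F_k(zG)|\le C\tau\sqrt{h_k}\Big\}.
\]
By Lemma~\ref{concentration}, $\Omega_k\setminus\Omega_{k+1}$ has probability at most $d^{-12}2^{-(K-k)}$. On $\Omega_{k+1}$, Lemmas~\ref{semigroup} and~\ref{local} give
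\begin{align*}
|F_{k+1}|_{t_{k+1}}\le2|F_{k+1}|_{t_k}&\le2|P_{t_k}F_k|_{t_k}+C\sqrt{t_k}\,a_k^2\\
&\le C|P_{t_k/2}F_k|+CC_1\varepsilon a_k\le C(1+C_1^2\varepsilon)\,\tau\sqrt{h_{k+1}} .
\end{align*}
The last step uses $h_k\le Ch_{k+1}$, which follows from Lemma~\ref{packing}. If $C_1\ge2C$ and $\varepsilon\le C_1^{-2}$, the right side is at most $a_{k+1}$.

At every stage the total excluded probability is at most $d^{-11}+2d^{-12}\le d^{-10}$. In particular, each $\Omega_k$ has probability at least $1/2$. $\square$

\subsection{Proof of Theorem \ref{upper}}
We use only that $E(0)$ is $\tau$-admissible. Let $K$ be minimal with $t_K\ge C_2/\gamma$. Here $C_2\ge N$ is a constant for which Lemma~\ref{packing} gives $H(t_K)\le1/16$. Since $\gamma\le N$, we have $t_K\le2C_2/\gamma$. Since $H$ decreases, $\sum_kt_kH(t_k)\le2\int_0^\infty H$. Thus $\varepsilon^2\le C\tau^2{\cal J}$, and Lemma~\ref{scales} applies. The rest of the proof is deterministic on its event.

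\paragraph{Convergence.}
Divide $[s_K,\infty)$ into intervals of length $t=t_K$. Let $b_l$ and $o_l$ be the values of $|E|_t$ and $|\off E|_t$ at the start of interval $l=0,1,\dots$. Then $\sqrt t\,b_0\le C\beta_K$ and $o_0\le2b_0$. As long as $b_l\le2b_0$, Lemmas~\ref{semigroup} and~\ref{local} give
\[
o_{l+1}\le\sqrt{H(t)}\,o_l+o_l/4\le o_l/2,\qquad b_{l+1}\le b_l+o_l/8 .
\]
By induction $b_l\le2b_0$ and $o_l\le2^{-l}o_0$ for all $l$. Within interval $l$ we have $|\off E|_t\le2o_l$, and the diagonal of $E$ moves by at most $o_l/8$. So $E$ converges to a diagonal tuple $E_\infty$, with
\[
|E_\infty|\le2b_0\le C\tau\sqrt{\log d}.
\]
Put $\Theta_k=[s_k,s_{k+1}]$ for $k<K$ and $\Theta_K=[s_K,\infty)$. For all $k\le K$ we now have $\int_{\Theta_k}|\off E|_{t_k}\le C\beta_k\sqrt{t_k}$. As $X$ depends only on $\off E$, this gives
\begin{equation}\label{integrals}
\int_{\Theta_k}|\off E|\le C\beta_kt_k^{1/2},\qquad \int_{\Theta_k}\|X\|_2\le C\beta_k,\qquad \int_{\Theta_k}|\nabla X|\le C\beta_kt_k^{-1/2}.
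\end{equation}
Hence $S$ converges to an invertible matrix $S_\infty$, and $A(\infty)=VS_\infty(\Lambda+E_\infty)S_\infty^{-1}V^{-1}$. This proves the eigenvalue bound. The $\hat\lambda_i$ are distinct because $\tau^2\log d\le c\gamma$.

\paragraph{Eigenvectors.}
We claim that every column of $S_\infty-I$ has norm at most $C\varepsilon$. Fix $i$, let $e_i$ be the $i$th basis vector, and put
\[
x(s)=S(s)^{-1}S_\infty e_i,\qquad L_n=\Lambda_n-\Lambda_{ni}I,\qquad y_n=L_nx,\qquad R=\sup_s\|x(s)\|\in[1,\infty).
\]
Then $\dot x=Xx$ and $\dot y_n=Xy_n+(\nabla_nX)x$, with $x(\infty)=e_i$ and $y_n(\infty)=0$. Integrate backwards and use \eqref{integrals} with $\beta_j\le\varepsilon$. For $s\in\Theta_k$ we get
\[
\|y_n(s)\|\le CR\sum_{j=k}^Ke^{C\varepsilon(j-k+1)}\beta_jt_j^{-1/2}\le CR\,t_k^{-1/2}\sum_{j=k}^K2^{-(j-k)/4}\beta_j .
\]
Now $X=\sum_n[L_n,\off E_n]$, where $L_n$ is Hermitian and $L_ne_i=0$. Therefore
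\[
\Big|\frac d{ds}\|x-e_i\|^2\Big|=2\Big|\re\sum_n\big(y_n^*(\off E_n)x-(x-e_i)^*(\off E_n)y_n\big)\Big|\le CR\,|\off E|\max_n\|y_n\| .
\]
Integrating and using $2\beta_k\beta_j\le\beta_k^2+\beta_j^2$, we obtain
\[
\sup_s\|x(s)-e_i\|^2\le CR^2\sum_{k\le j}2^{-(j-k)/4}\beta_k\beta_j\le CR^2\varepsilon^2 .
\]
So $R\le1+CR\varepsilon$, which gives $R\le2$. The claim follows at $s=0$. Since $\hat v_i=VS_\infty e_i$, we have $\|\hat v_i-v_i\|\le C\kappa\varepsilon\|v_i\|$, and the eigenvector bound follows.

The transposed tuple $E^T$ also satisfies \eqref{integrals}. It replaces $X$ by $-X^T$ and $S$ by $S^{-T}$. The same argument thus bounds the rows of $S_\infty^{-1}-I$, and $\|S_\infty^{\pm1}-I\|\le C\varepsilon\sqrt d$.

\paragraph{The triangularizer.}
Since the $\hat\lambda_i$ are distinct, $\tilde U$ is the unitary factor in a QR decomposition of $VS_\infty\Pi$, for some permutation matrix $\Pi$. Let $U_\circ$ be the orthogonal factor of $V\Pi$, which is an exact joint triangularizer. Put
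\[
Q=U_\circ^T\tilde U,\qquad B=U_\circ^TVS_\infty V^{-1}U_\circ .
\]
Then $\|B^{\pm1}-I\|\le C\kappa\varepsilon\sqrt d$. The matrix $Q^*B=(\tilde U^*VS_\infty\Pi)(U_\circ^TV\Pi)^{-1}$ is upper triangular, and so is its inverse $B^{-1}Q$. Hence
\[
\low(Q^*)=-\low\big(Q^*(B-I)\big),\qquad \low(Q)=-\low\big((B^{-1}-I)Q\big),
\]
and $\sum_i(1-|Q_{ii}|^2)=\|\off Q\|^2\le C\kappa^2\varepsilon^2d$.

Let $\tilde u$ and $u_\circ$ be the $i$th columns of $\tilde U$ and $U_\circ$, and let $u$ be the real vector chosen in step~3. Since $uu^T$ is a nearest rank-one orthogonal projector to $\re(\tilde u\tilde u^*)$,
\[
\min_\pm\|u\pm u_\circ\|^2\le\|uu^T-u_\circ u_\circ^T\|^2\le4\|\tilde u\tilde u^*-u_\circ u_\circ^T\|^2=8(1-|Q_{ii}|^2).
\]
Changing signs of columns preserves exact triangularizers. Passing to a nearest orthogonal matrix at most doubles the distance. Thus $\dist(U)\le C\kappa\varepsilon\sqrt d$.

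\paragraph{Running time.}
By \eqref{integrals}, $\|S(s)^{\pm1}\|_2\le e^{C\varepsilon(K+1)}\le C/\gamma$. So $|A(s)|\le D$ for some $D\ge1$ of order $\kappa\gamma^{-2}$. The convergence proved above has rate $e^{-c\gamma s}$, so it suffices to integrate \eqref{flow} over a time interval of polynomial length. A solution of this cubic equation that starts at norm at most $2D$ is analytic, with norm at most $4D$, in a complex time disc of radius $cD^{-2}$. Take steps of half this radius, using Taylor polynomials of degree $q$. Each step adds an error $CD2^{-q}$ and multiplies earlier errors by at most $C$. The number of steps is polynomial, so a polynomial degree $q$ and a polynomial number of working digits suffice. $\square$

\subsection{Proof of Lemma \ref{energy}}
The identity $\int_0^\infty e^{-ta}dt=1/a$ gives ${\cal I}\le{\cal J}$. We also have $H\le d$, $tH(t)\le{\cal I}$ and $1/\gamma\le{\cal I}$, while Lemma~\ref{packing} gives $\int_{1/\gamma}^\infty H\le C/\gamma$. Splitting the integral at $1/(d\gamma)$ and $1/\gamma$ shows that ${\cal J}\le C{\cal I}\log d$. For a $\delta$-spread spectrum, $1/\gamma\le d^{2/N}/\delta$, and Lemma~\ref{packing} gives $H(t)\le C_\delta d\min(1,t^{-N/2})$ for $t\le1/\gamma$. Integration gives the last two bounds. $\square$

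\subsection{Proof of Theorem \ref{lower}}
Put $Q_{ki}=\langle u_k,v_i\rangle$ and
\[
f_{ij}=\sum_kQ_{ki}^3Q_{kj},\qquad p_i=\E f_{ii}>0,\qquad r_{ij}=\E\sum_kQ_{ki}^2Q_{kj}^2 .
\]
Orthogonality of $Q$ gives $\sum_{j\ne i}r_{ij}=1-p_i$ and $\sum_jf_{ij}^2=\sum_kQ_{ki}^6\le f_{ii}$. By Jensen's inequality,
\begin{equation}\label{bessel}
\sum_{j\ne i}\E f_{ij}^2\le p_i(1-p_i).
\end{equation}
Fix $j\ne i$. Keeping the data fixed, replace $(v_i,v_j)$ by $(v_i\cos\theta+v_j\sin\theta,\ v_j\cos\theta-v_i\sin\theta)$. At $\theta=0$, the derivative of $f_{ij}$ is $\sum_k(3Q_{ki}^2Q_{kj}^2-Q_{ki}^4)$. The derivative of the log-likelihood is
\[
\zeta_{ij}=\sigma^{-1}\sum_n(\Lambda_{ni}-\Lambda_{nj})\langle W_n,v_iv_j^T+v_jv_i^T\rangle,\qquad \E\zeta_{ij}^2=\frac{2\|\lambda_i-\lambda_j\|^2}{\sigma^2}\le\frac1{w_{ij}} .
\]
The rotation preserves the law of $V$. Hence the integral of $f_{ij}$ times the likelihood, over $V$ and the data, does not depend on $\theta$. Differentiating gives $p_i-3r_{ij}=\E f_{ij}\zeta_{ij}$. By Cauchy--Schwarz, $w_{ij}(p_i-3r_{ij})^2\le\E f_{ij}^2$. Sum over $j\ne i$ and use \eqref{bessel} and $w_{ij}\le1$:
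\[
p_i^2{\cal E}_i-6p_i(1-p_i)\le p_i(1-p_i).
\]
This is the first claim, $p_i\le7/(7+{\cal E}_i)$. It did not use $\gamma>0$.

The exact triangularizers are $V$ times the signed permutation matrices. Since $1-x^4\le4(1-x)$ on $[0,1]$,
\[
\dist(U)^2\ge\sum_i2\big(1-\max_k|Q_{ki}|\big)\ge\frac12\sum_i(1-f_{ii}).
\]
Taking expectations gives the second claim. $\square$

\subsection{Proof of Theorem \ref{threshold}}
Part (a) follows from Theorem~\ref{upper} and Lemma~\ref{energy}. By Theorem~\ref{lower}, part (b) follows if ${\cal E}_i\ge c\min(1,\rho^2)$ for half of the indices. Part (c) follows if ${\cal E}_i\to\infty$ uniformly outside a set of $o(d)$ indices. Since ${\cal E}_i$ increases with $\sigma$, we may replace $\sigma$ by $\min(\sigma,d^{-1/4})$. This changes neither $\min(1,\rho^2)$ nor the property $\rho\to\infty$.

For $N\ge3$, every $i$ has ${\cal E}_i\ge(d-1)\sigma^2/(1+2N)\ge c\rho^2$.

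For $N=2$, let $L=\lfloor\log_4\sqrt d\rfloor$. For $0\le l\le L$, partition the unit square into $4^l$ dyadic squares, and let $n_{il}$ count the joint eigenvalues in the square containing $\lambda_i$. If $\lambda_j$ lies in that square, then $w_{ij}\ge\sigma^24^l/5$, because $\sigma^2\le4^{-l}$. Summing a geometric series for each $j$ gives
\[
{\cal E}_i\ge\frac3{20}\,\sigma^2\sum_{l=0}^L4^l(n_{il}-1).
\]
At most $4^L\le\sqrt d\le d/4$ indices have $n_{iL}=1$. For the others, $n_{il}-1\ge n_{il}/2$ at every level. By Cauchy--Schwarz and $\sum_i1/n_{il}\le4^l$,
\[
\sum_{i:\,n_{iL}\ge2}\frac1{{\cal E}_i}\le\frac{14}{\sigma^2(L+1)^2}\sum_{l=0}^L\sum_i\frac{4^{-l}}{n_{il}}\le\frac{14}{\sigma^2(L+1)}\le\frac{Cd}{\rho^2}.
\]
Markov's inequality gives both required properties.

For $N=1$ we have $\rho=\sigma d$. Partition $[0,1]$ into at most $2/\sigma$ intervals of length at most $\sigma$. At most $2d/\sqrt\rho$ eigenvalues lie in intervals containing fewer than $\sqrt\rho$ of them. All the others have ${\cal E}_i\ge(\sqrt\rho-1)/3$. $\square$

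\subsection{Proof of Theorem \ref{random}}
Choose $T=2^K\in[d^{0.8},2d^{0.8})$, and put $r=T^{-1/2}$ and $\eta=\kappa\nu$. Given $\lambda_i$, the sum $\sum_{j\ne i}e^{-t\|\lambda_i-\lambda_j\|^2}$ has independent terms in $[0,1]$ and mean at most $d(\pi/t)^{N/2}$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have $H(t_k)\le C(dt_k^{-3/2}+\log d)$ for all $k\le K$. Condition on such a spectrum. Then $\sum_k\beta_k\le C\eta$. Lemmas~\ref{gauge} and~\ref{scales} give, at time $s_K$ and with probability at least $1-d^{-10}$,
\[
A=VS(\Lambda+E)S^{-1}V^{-1},\qquad |E|\le C\eta r,\qquad \|S-I\|_2\le e^{\int_0^{s_K}\|X\|_2}-1\le C\eta .
\]
For $\mu\in[0,1]^N$ define the observable matrix
\[
\Phi_\mu=\E_\xi\exp\Big(\ii\sum_n\xi_n(A_n-\mu_nI)\Big),
\]
where $\xi$ is centred Gaussian with covariance $2TI$. For Hermitian $B$ and any $B'$, the Dyson series gives $\|e^{\ii(B+B')}-e^{\ii B}\|_2\le e^{\|B'\|_2}-1$. Hence
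\[
\Phi_\mu=VS(D_\mu+R_\mu)S^{-1}V^{-1},\qquad D_\mu={\rm diag}\big(e^{-T\|\lambda_j-\mu\|^2}\big),\qquad \|R_\mu\|_2\le C\eta .
\]
Take a grid of polynomial size that comes within $r/10$ of every point of the cube. Mark a grid point $\mu$ if $\Phi_\mu$ has an eigenvalue of modulus at least $1/2$. Select a maximal set of marked points at mutual distances greater than $2r$. For each selected point, output an eigenvector for such an eigenvalue. The flow is integrated as in Theorem~\ref{upper}, and each $\Phi_\mu$ is an integral in fixed dimension of a function with polynomially bounded derivatives against a Gaussian weight. So the time is polynomial.

By the Bauer--Fike theorem, every marked point is within $r$ of some $\lambda_j$. The list therefore has at most $d$ members. Call $\lambda_i$ isolated if no other $\lambda_j$ lies within $10r$ of it. The expected number of eigenvalues that are not isolated is at most $Cd^2r^3=o(d)$.

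Let $\lambda_i$ be isolated. At the nearest grid point, $D_\mu$ has one entry above $0.99$ and all others below $e^{-81}$. By Bauer--Fike and continuity of eigenvalues, this point is marked. So some selected $\mu$ lies within $3r$ of $\lambda_i$. For this $\mu$, all entries of $D_\mu$ except the $i$th are below $e^{-49}$. If $(D_\mu+R_\mu)x=zx$ with $\|x\|=1$ and $|z|\ge1/2$, it follows that $\sum_{j\ne i}|x_j|^2\le C\eta^2$. The output $VSx$ thus satisfies $\sin\angle(VSx,v_i)\le C\kappa\eta$. $\square$

\subsection{Proof of Theorem \ref{tensor}}
Put $Z_n=\sigma V^{-1}(W_n+\ii W_n')Y^{-T}$ for $0\le n\le N$. This tuple is a complex linear, $\tau$-Lipschitz function of a Gaussian vector $G$, and
\[
E_n(0)=(\Lambda_n+Z_n)(I+Z_0)^{-1}-\Lambda_n=(Z_n-\Lambda_nZ_0)(I+Z_0)^{-1}.
\]
The set $\Omega=\{|Z|\le1/2\}$ is closed, convex and balanced. The map $G\mapsto E(0)$ is holomorphic near $\Omega$ and vanishes at $0$. Its derivative has norm at most $C\tau$ on $\Omega$. Since ${\cal J}\ge{\cal I}\ge(d-1)/N$, the number $\tau\sqrt d$ is small. Lemma~\ref{concentration}, applied to $Z$ with $t=0$, shows that $\Omega$ has probability at least $1-d^{-12}$. So $E(0)$ is $C\tau$-admissible, and the proof of Theorem~\ref{upper} applies. $\square$

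\subsection{Auxiliary lemmas}
\begin{lemma}\label{packing}
For $t>0$, $1+H(t)\le C(1+H(2t))$. Moreover $H(t)\le C(\gamma t)^{-N/2}$ for $t\le1/\gamma$, and $H(t)\le Ce^{-\gamma t/2}$ for $t\ge1/\gamma$.
\end{lemma}
\paragraph{Proof of Lemma \ref{packing}}
Let $n(t)$ be the largest number of joint eigenvalues in a cube of side $t^{-1/2}$. Summing over a tiling by such cubes gives $1+H(t)\le Cn(t)$. Taking $\lambda_i$ in a fullest cube gives $n(t)\le e^{2N}(1+H(2t))$. Comparing volumes gives $n(t)\le C(1+(\gamma t)^{-1/2})^N$. Finally, $H(t)\le e^{-\gamma t/2}H(t/2)$. $\square$

\begin{lemma}\label{semigroup}
The operator $P_t$ is a contraction for $\|\cdot\|$, $|\cdot|$ and every $|\cdot|_s$. Furthermore
\[
|\nabla P_tE|\le t^{-1/2}|E|,\qquad |P_tE|_t\le C|P_{t/2}E|,\qquad |P_t\off E|_t\le\sqrt{H(t)}\,|\off E|_t .
\]
\end{lemma}
\paragraph{Proof of Lemma \ref{semigroup}}
Let $\xi$ be centred Gaussian with covariance $2tI$, and let $O=\exp(\ii\sum_n\xi_n\Lambda_n)$, a unitary matrix. Comparing entries gives
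\[
P_tY=\E\,OYO^*,\qquad \nabla_nP_tY=\E\,\frac{\xi_n}{2\ii t}\,OYO^* .
\]
These identities give the contractions and the first inequality. Applying the first inequality to each factor of $P_{t/2}=P_{t/4}P_{t/4}$ gives the second. For an entrywise product $m\circ Y$, Cauchy--Schwarz gives
\[
\|(m\circ Y)x\|^2\le\Big(\max_i\sum_j|m_{ij}|^2\Big)\sum_{i,j}|Y_{ij}|^2|x_j|^2\le\Big(\max_i\sum_j|m_{ij}|^2\Big)\|Y\|_2^2\|x\|^2 .
\]
Take for $m$ the off-diagonal part of the multiplier of $P_t$, and for $Y$ the members of $\off E$, $\nabla E$ and $\nabla^2E$. Since $H(2t)\le H(t)$, the third inequality follows. $\square$

\begin{lemma}\label{local}
Let $E$ solve \eqref{heat} up to time $s$, and put $b=|E(s)|_t$ and $o=|\off E(s)|_t$. If $\sqrt t\,b\le c$, then the solution extends to $[s,s+t]$, and for $0\le r\le t$
\[
|E(s+r)-P_rE(s)|_t\le C\sqrt t\,b\,o\le o/8 .
\]
In particular, $|E(s+r)|_t\le2b$ and $|\off E(s+r)|_t\le2o$.
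\end{lemma}
\paragraph{Proof of Lemma \ref{local}}
We have $\nabla E=\nabla\off E$, and diagonal matrices commute. So every term of ${\cal N}={\cal N}(E)$ can be written with a factor that comes from $\off E$. By the Leibniz rule,
\[
|{\cal N}|+t^{1/2}|\nabla{\cal N}|\le C\big(t^{-1/2}|E|_t+|E|_t^2\big)|\off E|_t .
\]
By Lemma~\ref{semigroup}, $|P_r{\cal N}|_t\le2(t/r)^{1/2}(|{\cal N}|+t^{1/2}|\nabla{\cal N}|)$ for $0<r\le t$. Duhamel's formula reads
\[
E(s+r)-P_rE(s)=-\int_0^rP_{r-r'}{\cal N}(E(s+r'))\,dr' .
\]
We may assume $b>0$. Let $g(r)$ be the maximum over $[0,r]$ of the $|\cdot|_t$ norm of the left side. While $g\le b$, we have $|E|_t\le2b$ and $|\off E|_t\le o+2g$, so that $g\le C\sqrt t\,b\,(o+2g)$. For small $c$ this implies $g\le2C\sqrt t\,b\,o\le o/8\le b/4$. By continuity $g$ never reaches $b$, and the solution extends to the whole interval. $\square$

\begin{lemma}\label{stability}
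Any two solutions $E,E'$ of \eqref{heat} satisfy
\[
\frac d{ds}\|E-E'\|^2\le C\big(|E|^2+|E'|^2\big)\|E-E'\|^2 .
\]
\end{lemma}
\paragraph{Proof of Lemma \ref{stability}}
Put $D=E-E'$ and $a=|E|+|E'|$. The quadratic terms of ${\cal N}(E)-{\cal N}(E')$ have the form
\[
[E_m,\nabla_lE_n]-[E'_m,\nabla_lE'_n]=[E_m,\nabla_lD_n]+\nabla_l[D_m,E_n']-[\nabla_lD_m,E_n'] .
\]
Since $\nabla_l$ is self-adjoint, the inner product of this expression with a component of $D$ is at most $Ca\|D\|\|\nabla D\|$ in modulus. The cubic terms contribute at most $Ca^2\|D\|^2$. Hence
\[
\frac d{ds}\|D\|^2\le-2\|\nabla D\|^2+Ca\|D\|\|\nabla D\|+Ca^2\|D\|^2\le Ca^2\|D\|^2 .\qquad\square
\]

\begin{lemma}\label{concentration}
Let $\Omega\subset\mathbb C^p$ be closed and balanced, with ${\mathbb P}(G\in\Omega)\ge1/2$. Let $F$ take values in tuples of at most $N+1$ matrices. Suppose that $F$ is holomorphic near $\Omega$ and $\tau$-Lipschitz on $\Omega$, with $F(0)=0$. For $t,x\ge0$, the probability that $G\in\Omega$ and
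\[
\max_{|z|\le1}|P_{t/2}F(zG)|>C\tau\sqrt{H(t)+\log d+x}
\]
is at most $d^{-12}2^{-x}$.
\end{lemma}
\paragraph{Proof of Lemma \ref{concentration}}
We use four known results.
\begin{enumerate}
\item[(i)] A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant \citep{Kirszbraun}.
\item[(ii)] A real $\tau$-Lipschitz function of a standard Gaussian vector has variance at most $\tau^2$, and exceeds its mean by $u$ with probability at most $e^{-u^2/2\tau^2}$ \citep{BLM}.
\item[(iii)] Talagrand's comparison inequality: if a centred process $(Z_B)$, indexed by a subset of a Euclidean space, has increments of subgaussian norm at most $\tau\|B-B'\|$, then $\E\sup_BZ_B\le C\tau\,\E\sup_B\langle B,\Gamma\rangle$, where $\Gamma$ is standard Gaussian \citep[Section~8.6]{Vershynin}.
\item[(iv)] If $m$ is a real symmetric $d\times d$ matrix with $|m_{ij}|\le1$, and $\Gamma$ has independent standard Gaussian entries, then $\E\|m\circ\Gamma\|_2\le C\big(\max_i\sum_jm_{ij}^2+\log d\big)^{1/2}$ \citep[Theorem~3.1]{BvH}.
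\end{enumerate}
By (i), extend $F|_\Omega$ to a $\tau$-Lipschitz map $\tilde F$ on $\mathbb C^p$, and let $\mu=\E\tilde F(G)$. For $G\in\Omega$, the mean of $F(zG)$ over $|z|=1$ is $F(0)=0$. Both $\Omega$ and the law of $G$ are invariant under these rotations, so $\E[1_\Omega\tilde F]=0$. Equivalently,
\[
{\mathbb P}(\Omega)\,\mu=-\E[1_\Omega(\tilde F-\mu)] .
\]
Take the real inner product with $\mu$ and use the variance bound in (ii). This gives $\|\mu\|\le2\tau$.

Let $m_{ij}=e^{-t\|\lambda_i-\lambda_j\|^2/2}$. For each $n$, the norm $\|P_{t/2}(\tilde F_n-\mu_n)\|_2$ is the supremum of $Z_B=\re\langle B,\tilde F_n-\mu_n\rangle$ over $B=m\circ(uv^*)$, with $u,v$ unit vectors. By (ii), this centred process has increments of subgaussian norm at most $C\tau\|B-B'\|$. Apply (iii), and then (iv) to real and imaginary parts. For $\phi(G)=|P_{t/2}\tilde F(G)|$ we obtain
\[
\E\phi(G)\le C\tau\sqrt{H(t)+\log d}.
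\]
The function $\phi$ is $\tau$-Lipschitz. For $G\in\Omega$, the maximum principle gives
\[
\max_{|z|\le1}|P_{t/2}F(zG)|=\max_{|z|=1}\phi(zG)\le\max_{z^d=1}\phi(zG)+\frac{\pi\tau}d\|G\| .
\]
Each $zG$ on the right has the law of $G$, and $\E\|G\|\le Cd$. Apply (ii) to these $d+1$ random variables and take a union bound. $\square$

\end{document}
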